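\documentclass[10pt,a4paper]{amsart}
\usepackage[margin=2.2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\K}{\mathbb K}
\newcommand{\Av}{\mathbb E}
\newcommand{\cL}{\mathcal L}
\newcommand{\cP}{\mathcal P}
\newcommand{\cS}{\mathcal S}
\newcommand{\one}{\mathbf 1}
\newcommand{\step}[1]{\par\smallskip\noindent\emph{#1}}

\title[Lossless Kalman structure and measurable sets]{Lossless Kalman Structure and Observability from Measurable Sets for One-Dimensional Analytic Transport Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

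\begin{abstract}
We consider one-dimensional hyperbolic systems with variable speeds and lower-order couplings, observed through an output $B^\top q$. The coefficients are real analytic and periodic in space. The transport matrix is diagonalizable, with real eigenvalues of constant multiplicity, and the Kalman rank condition holds at each point.

We identify a further rank condition, satisfied by generic $B$, which is necessary and sufficient for the estimate
\[
\int_E|q|^2\le C_\theta\int_E|B^\top q|^2+\theta\|q(T)\|_{L^2}^2
\]
to hold for every $\theta>0$, with the same constant for all measurable space-time sets $E$. Under this condition the output observes the system in $L^2$ from every set from which the full state does. In particular, the low-frequency loss of the constant-coefficient theory disappears.

The proof rests on a compactness theorem that needs no nonresonance assumption on the characteristics. It also applies to sums $\sum_ja_j\,f_j\circ\phi_j$ in the plane, with any number of terms, analytic $a_j,\phi_j$, and no two gradients $\nabla\phi_j$ everywhere parallel. Their sublevel sets are small, uniformly over measurable $f_j$ of size at least one, if and only if no nonzero local analytic $f$ makes the sum vanish. This answers the planar case of a question of Christ in qualitative form. No rate is obtained.
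\end{abstract}
\maketitle

\section{Introduction}

A transport system may fail to be observable from a set $E$ for two reasons. A wave may never reach $E$, or several waves may reach it and cancel in the output. The first obstruction is already present when the whole state is measured. This paper determines when the second can be excluded uniformly over all measurable sets.

We work on the strip $\Sigma=(0,T)\times\R$, with points $z=(t,x)$. The controlled system is
\begin{equation}\label{eq:control}
y_t+(Ay)_x=My+B\one_Eu,\qquad y(0)=y_0,
\end{equation}
where $A(z),M(z)\in\R^{N\times N}$, $B(z)\in\R^{N\times m}$, and $E\subset\Sigma$ is measurable. Its adjoint is
\begin{equation}\label{eq:adjoint}
\cL q:=q_t+A^\top q_x+M^\top q=0,\qquad q(T)=q_T\in L^2(\R;\C^N),
\end{equation}
and the output is the restriction of $B^\top q$ to $E$.

\subsection{Low-frequency loss and locally invisible solutions}

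For constant $A,B$ and $M=0$, Simpore \cite{S1} showed that the Kalman rank condition gives observability in a space larger than $L^2$. The $k$-th layer of the Kalman filtration carries the sharp low-frequency weight $|\xi|^{2k}$. Variable coefficients and lower-order couplings are left open there.

The weights reflect the identity
\[
\partial_t^k(B^\top q)=(-1)^kB^\top(A^\top)^k\partial_x^kq .
\]
The output determines the $k$-th layer only after $k$ differentiations, so some polynomial solutions are invisible. Invisible solutions have a second effect when $E$ is irregular. Take the speeds $\pm1$, the output $q_1+q_2$, and $s=\operatorname{sign}\circ\sin$. The solution
\[
q=\big(s(\nu(x-t)),\,-s(\nu(x+t))\big)
\]
is invisible on a checkerboard in which, for large $\nu$, almost every characteristic spends about half of its time.

With variable coefficients there are usually no smooth invisible solutions, and one may hope that both effects disappear. The difficulty is that the sets and the solutions may oscillate together, on arbitrarily many scales. For example, the fractional parts satisfy
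\begin{equation}\label{eq:saw}
\{\nu t\}+\{\nu x\}-\{\nu(t+x)\}=0
\end{equation}
on half of the plane, whereas their weak limits satisfy this relation nowhere. Resonances of this kind are a property of the characteristic curves, so they are present whatever $B$ is.

\subsection{The lossless Kalman condition and main contributions}

We assume analytic, spatially periodic coefficients, a diagonalizable matrix $A$ with real speeds of constant multiplicity, and the pointwise Kalman condition. Let $\cL_0$ be obtained from $\cL$ by deleting the couplings between different speeds. The \emph{lossless Kalman condition} asks that $q+g$ be determined at almost every point by finitely many derivatives of $B^\top(q+g)$, whenever $\cL q=0$ and $\cL_0g=0$. Our results are as follows.

\begin{itemize}
\item The lossless condition is necessary and sufficient for the output to control the state on all measurable sets with a common constant, up to an arbitrarily small fraction of the energy (Theorem~\ref{thm:main}). It holds for generic $B$ (Proposition~\ref{prop:generic}).
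\item Under this condition, partial and full observation hold in $L^2$ from exactly the same sets. If no speed vanishes, these include all measurable thick spatial sets, in an explicit time. If $\cL=\cL_0$, they are the sets satisfying the geometric control condition, and the lossless condition is necessary for that conclusion (Theorem~\ref{thm:obs}).
\item We prove a sublevel set theorem in the plane for any number of terms, assuming only the absence of analytic solutions and of everywhere parallel phases (Theorem~\ref{thm:sublevel}).
\end{itemize}

The central step is Theorem~\ref{thm:compact}. It turns approximate solutions on varying sets into an exact measurable solution on a set of positive measure. The proof is an induction on the number of speeds. If a profile behaved like the sawtooth in \eqref{eq:saw}, its jumps would satisfy the same relation with one term fewer, which the induction hypothesis forbids.

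The argument gives no rate for the constants. It also complements \cite{S1} without containing it: the lossless condition fails when $A,B$ are constant, $M=0$ and $\operatorname{rank}B<N$.

\subsection{Related work}

The constant-coefficient theory was extended in \cite{S2} to Jordan blocks and moving regions, by compactness of the translates of the observation set. That compactness is not available for general measurable sets. Superpositions of solutions of commuting equations are observed in \cite{Z}.

For the wave equation on the circle, Niu, Wang and Xiang \cite{NWX} showed that on measurable space-time sets the geometric control condition must be supplemented by a symmetry condition. See \cite{HX} for the interval. Theorem~\ref{thm:obs} identifies the decoupled systems, with any number of variable speeds, that need no supplement.

Recovering the state by differentiating the output is dual to algebraic solvability. This method goes back to Gromov \cite[\S2.3.8]{Gr} and was used in control by Coron and Lissy \cite{CL} and, for hyperbolic systems, by Alabau-Boussouira, Coron and Olive \cite{ACO}. Used directly, it needs an open set and loses derivatives.

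The closest result is due to Christ \cite{C1}. He proved a sublevel set estimate with a power rate for three terms, under an auxiliary hypothesis, and for any number of terms when the phases are linear. He asked for the general case. The three-term estimate is applied to oscillatory integrals in \cite{C2}. Earlier, Joly, M\'etivier and Rauch \cite{JMR} proved that three nonresonant waves are asymptotically independent. Such independence may fail here, and we do not use it.

Several tools are borrowed: the progressive wave expansion of Lax \cite{Lax}, the ridge polynomials of Logan and Shepp \cite{LS}, and the energy increment from the proof of the regularity lemma \cite{Tao}. Regularity of measurable solutions of functional equations is the subject of \cite{Jar}. The idea of extending the approximate derivative algebraically appears in \cite{BCS}.

\subsection{Organization of the paper}

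Section~\ref{sec:main} contains the statements. Section~\ref{sec:exact} treats outputs that vanish exactly on a measurable set, and Section~\ref{sec:compact} proves the compactness theorem. The two are combined in Section~\ref{sec:recomb}. Necessity and genericity are proved in Section~\ref{sec:sharp}, and Section~\ref{sec:conclusion} lists open questions. Two auxiliary lemmas are proved in the appendices.

\section{Main results}\label{sec:main}

We make the following assumption on the system.
\begin{itemize}
\item[(H)] The matrices $A,M,B$ are real analytic near $[0,T]\times\R$ and $1$-periodic in $x$. At every point of $[0,T]\times\R$, the matrix $A$ is diagonalizable with real eigenvalues $\lambda_1<\dots<\lambda_p$, $p\ge2$, of constant multiplicities $n_j$, and
\[
\operatorname{rank}(B,AB,\dots,A^{N-1}B)=N .
\]
\end{itemize}
No periodicity is imposed on the sets $E$ or on the solutions.

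\subsection{Two-scale solutions and Kalman matrices}

Let $\cP_j$ be the spectral projectors of $A^\top$. By the Hautus test, $B^\top$ is injective on the range of each $\cP_j$. Set $X_j=\partial_t+\lambda_j\partial_x$, and define $\phi_j$ by $X_j\phi_j=0$ and $\phi_j(T,x)=x$. The level curves of $\phi_j$ are the characteristics of the $j$-th family. Put
\[
\cL_0:=\sum_{j=1}^p\cP_j\cL\cP_j .
\]
This operator has the same principal part as $\cL$ and governs rapidly oscillating waves. We call the system \emph{decoupled} if $\cL=\cL_0$. This holds, for instance, if $A$ and $M$ are diagonal, or if $A$ is constant and $M=0$.

Choose analytic $N\times n_j$ matrices $r_j$ whose columns form a basis of $\operatorname{Ran}\cP_j$. By solving a linear differential equation along the characteristics, we normalize them so that $\cP_j\cL r_j=0$. The solutions of $\cL_0g=0$ are then, locally,
\begin{equation}\label{eq:g}
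g=\sum_jr_j\,g_j\circ\phi_j,\qquad g_j:\R\to\C^{n_j}.
\end{equation}
A \emph{two-scale solution} is a sum $v=q+g$ with $\cL q=0$ and $\cL_0g=0$.

The equations express time derivatives of $(q,g)$ through space derivatives. Hence there is an analytic matrix $\mathcal M_k(z)$, with $2N(k+1)$ columns, such that
\[
\big(\partial^\alpha(B^\top v)\big)_{|\alpha|\le k}
=\mathcal M_k\,\big(\partial_x^lq,\partial_x^lg\big)_{0\le l\le k}.
\]
Let $\mathcal J_k$ be the constant matrix that sends the same vector to $q+g$. The \emph{lossless Kalman condition} is
\begin{equation}\tag{LK}\label{LK}
\text{for some }k,\qquad
\operatorname{rank}\begin{pmatrix}\mathcal M_k(z)\\ \mathcal J_k\end{pmatrix}
=\operatorname{rank}\mathcal M_k(z)\quad\text{for almost every }z .
\end{equation}

\subsection{Observability from measurable sets}

\begin{theorem}\label{thm:main}
Under \textup{(H)}, the following are equivalent.
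\begin{enumerate}
\item[(i)] Condition \eqref{LK} holds.
\item[(ii)] If $q,g$ are analytic on a disc in $\Sigma$, with $\cL q=\cL_0g=0$ and $B^\top(q+g)=0$, then $q+g=0$.
\item[(iii)] For every $\theta>0$ there is $C_\theta$ such that, for every measurable $E\subset\Sigma$ and every solution of \eqref{eq:adjoint},
\begin{equation}\label{eq:main}
\int_E|q|^2\,dz\le C_\theta\int_E|B^\top q|^2\,dz+\theta\|q_T\|_{L^2}^2 .
\end{equation}
\end{enumerate}
\end{theorem}

We say that $E$ is \emph{observable} if all solutions satisfy
\begin{equation}\label{eq:obs}
\|q_T\|_{L^2}^2\le C_{\rm obs}\int_E|B^\top q|^2\,dz .
\end{equation}
We say that $E$ satisfies the geometric control condition $\mathrm{GCC}(\gamma)$ if almost every characteristic of each family spends time at least $\gamma$ in $E$.

\begin{theorem}\label{thm:obs}
Assume \textup{(H)}. In \textup{(a)--(c)} assume also \eqref{LK}. All constants may depend on $A,M,B,T$.
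\begin{enumerate}
\item[(a)] If $\|q_T\|_{L^2}^2\le C_0\int_E|q|^2$ for all solutions, then $E$ is observable, and $C_{\rm obs}$ depends on $E$ only through $C_0$.
\item[(b)] Suppose that $\lambda_*:=\min_{j,z}|\lambda_j(z)|>0$. Let $\mathcal O\subset\R$ be measurable and meet every interval of length $\ell$ in measure at least $\gamma>0$. If $T>\ell/\lambda_*$, then $(0,T)\times\mathcal O$ is observable, and $C_{\rm obs}$ depends on $\mathcal O$ only through $\ell$ and $\gamma$.
\item[(c)] If the system is decoupled, then $E$ is observable if and only if it satisfies $\mathrm{GCC}(\gamma)$ for some $\gamma>0$. The constant depends on $E$ only through $\gamma$.
\item[(d)] If the system is decoupled and \eqref{LK} fails, then some nonzero solution of \eqref{eq:adjoint} has $B^\top q=0$ on a set satisfying $\mathrm{GCC}(\gamma)$ with $\gamma>0$.
\end{enumerate}
\end{theorem}

\begin{remark}
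For the bounded-gap sets of \cite{S1}, with maximal gap $G_{\mathcal O}$, every $\ell>G_{\mathcal O}$ is admissible in (b). Thus (b) applies above the threshold $G_{\mathcal O}/\lambda_*$ of that paper.
\end{remark}

\subsection{Controllability consequences}

The Hilbert Uniqueness Method \cite{Lions} turns Theorem~\ref{thm:obs}(a) into the following statement.

\begin{corollary}
Assume \textup{(H)} and \eqref{LK}, and let $E$ be measurable. Then \eqref{eq:control} is exactly controllable in $L^2(\R)^N$ with controls in $L^2(E)^m$ if and only if the system with $B$ replaced by $I_N$ is exactly controllable with controls in $L^2(E)^N$. The first cost is bounded in terms of the second, independently of $E$.
\end{corollary}

\subsection{Sublevel sets with any number of terms}

\begin{theorem}\label{thm:sublevel}
Let $\Omega\subset\R^2$ be open and connected, and let $p\ge2$. Let $a_j,\phi_j:\Omega\to\R$, $1\le j\le p$, be analytic, with $d\phi_i\wedge d\phi_j\not\equiv0$ for $i\ne j$. The following are equivalent.
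\begin{enumerate}
\item[(i)] On every disc in $\Omega$, the only analytic solution of $\sum_ja_j\,f_j\circ\phi_j=0$ is $f=0$.
\item[(ii)] For every compact $W\subset\Omega$,
\[
\lim_{\varepsilon\to0}\ \sup_f\ \Big|\Big\{z\in W:\ \Big|\sum_ja_j(z)f_j(\phi_j(z))\Big|\le\varepsilon,\quad
\max_j|f_j(\phi_j(z))|\ge1\Big\}\Big|=0,
\]
where the supremum is over all measurable $f_1,\dots,f_p$.
\end{enumerate}
\end{theorem}

Condition (i) is the main hypothesis of \cite{C1}.

\subsection{Genericity and a two-speed illustration}

\begin{proposition}\label{prop:generic}
Let $(A,M,B_0)$ satisfy \textup{(H)}. Let $\mathcal B$ be the space of real $N\times m$ matrices whose entries are polynomials of degree at most $4N-1$ in $t$, $\cos2\pi x$ and $\sin2\pi x$. Then \eqref{LK} holds for almost every $B\in B_0+\mathcal B$.
\end{proposition}

Since (H) persists near $B_0$, almost every small perturbation in $\mathcal B$ removes the low-frequency loss.

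For example, take $A=\operatorname{diag}(1,-1)$, $M=0$ and $B^\top q=q_1+e^{\beta}q_2$. The equation $g_1(x-t)+e^\beta g_2(x+t)=0$ has a nonzero local solution exactly when $\beta$ solves the wave equation. So \eqref{LK} means $\beta_{tt}\not\equiv\beta_{xx}$.

The operator $\cL_0$ cannot be omitted from the criterion. Take the output $q_1+q_2$ and the system
\[
(\partial_t+\partial_x)q_1=\sin(2\pi x)\,q_2,\qquad(\partial_t-\partial_x)q_2=0 .
\]
An invisible solution on a disc has $q_1=-q_2=\psi(x+t)$ and $2\psi'(x+t)=-\sin(2\pi x)\psi(x+t)$, so it vanishes. However, $g=(1,-1)$ is an invisible solution of $\cL_0g=0$. Hence \eqref{eq:main} fails for small $\theta$.

\section{Exact uniqueness on measurable sets}\label{sec:exact}

We often use the Remez inequality \cite{BG} in the following form. If a polynomial of degree at most $d$, in one or two variables, is bounded by $1$ on a fraction $\beta$ of a ball of radius $r$, then on the concentric ball of radius $Kr$ it is bounded by $C(d,\beta,K)$, and its gradient by $C(d,\beta,K)/r$.

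\subsection{Progressive waves}

\begin{lemma}\label{lem:waves}
Let $q$ solve \eqref{eq:adjoint}.
\begin{enumerate}
\item[(a)] For every $n\ge2$ there are analytic matrices $e_{jl}$, functions $F_j\in H^n_{\rm loc}(\R)$ and $R\in C^{n-1}$ such that $e_{j0}=r_j$ and
\begin{equation}\label{eq:lax}
q=\sum_j\sum_{l=0}^ne_{jl}\,F_j^{(n-l)}\circ\phi_j+R .
\end{equation}
\item[(b)] Write $q_T=\sum_jr_j(T,\cdot)f_j$. The map $q_T\mapsto q-\sum_jr_j\,f_j\circ\phi_j$ is compact from $L^2(\R)$ to $C(W)$, for every compact $W\subset[0,T]\times\R$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have
\[
\cL(e\,F\circ\phi_j)=(\cL e)\,F\circ\phi_j+\partial_x\phi_j\,(A^\top-\lambda_j)e\,F'\circ\phi_j .
\]
Given $e_{jl}$ with $\cP_j\cL e_{jl}=0$, solve
\begin{equation}\label{eq:rec}
\partial_x\phi_j\,(A^\top-\lambda_j)e_{j,l+1}=-\cL e_{jl}.
\end{equation}
Since $\cP_j\cL(r_jc)=r_jX_jc$, we can add a term $r_jc$ so that $\cP_j\cL e_{j,l+1}=0$. The double sum $\tilde q$ in \eqref{eq:lax} then satisfies
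\[
\cL\tilde q=\sum_j(\cL e_{jn})\,F_j\circ\phi_j\in C^{n-1}.
\]
The condition $\tilde q(T)=q_T$ is a linear differential system of order $n$ for $F$, with invertible leading matrix $(r_1|\cdots|r_p)$. Solve it with zero Cauchy data at $x=0$. Then $R=q-\tilde q$ has zero terminal data and a $C^{n-1}$ source. Integration along characteristics gives $R\in C^{n-1}$, with local bounds in terms of $\|q_T\|_{L^2}$.

For (b), take $n=2$. Then $q-\sum_jr_jF_j''\circ\phi_j$ is locally bounded in $C^{1/2}$ by $C\|q_T\|_{L^2}$. Evaluation at $t=T$ gives the same bound for $f_j-F_j''$. The Arzel\`a--Ascoli theorem concludes the proof.
\end{proof}

\subsection{Relations that hold on most of a small disc}

Real $C^2$ functions $\phi_1,\dots,\phi_p$ on an open set $\Omega\subset\R^2$ are called \emph{transverse} if their gradients are pairwise independent at every point. The next lemma is proved in Appendix~\ref{app:local}. Its point is that the error in the conclusion tends to zero with $\varepsilon+r$, although the exceptional fraction stays fixed.

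\begin{lemma}\label{lem:local}
Let the $\phi_j$ be transverse and let $W\subset\Omega$ be compact. There is an integer $d\ge1$ such that, for every $\beta>0$, there are $\theta>0$ and $C_\beta$ with the following property.

Let $D$ be a disc of radius $r\le\theta$ centered in $W$. Let $u_j:\R\to\C$ be measurable with $|u_j|\le1$, and let $F$ be affine. Suppose that
\[
\Big|\sum_ju_j\circ\phi_j-F\Big|\le\varepsilon\quad\text{outside a fraction $\theta$ of $D$}.
\]
Then there are polynomials $P_j$ of degree at most $d$ such that
\[
\max_j|u_j-P_j|\circ\phi_j\le C_\beta(\varepsilon+r)\quad\text{outside a fraction $\beta$ of $D$}.
\]
\end{lemma}

\subsection{Differentiating an identity on a measurable set}\label{sub:diff}

In this subsection $\Omega$ is the strip, or a disc on which the $\phi_j$ are analytic and transverse, satisfy $\partial_x\phi_j\neq0$, and have connected level curves. Let $\K$ be the field of quotients of complex-valued analytic functions on $\Omega$, and let $\K_j=\{c\in\K:X_jc=0\}$. An element of $\K_j$ agrees almost everywhere with a function of $\phi_j$ that is analytic near almost every point. We identify the two.

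Recall that a function is approximately differentiable at a point if it is differentiable there along a set of density one.

\begin{lemma}\label{lem:apdiff}
For each $j$, let $b_{j1},b_{j2},\dots$ be finitely many elements of $\K$, linearly independent over $\K_j$. Let $G$ be $C^2$ on an open set of full measure. Suppose that measurable functions $h_{jl}$ satisfy
\[
\sum_{j,l}b_{jl}\,h_{jl}\circ\phi_j=G\quad\text{almost everywhere on }E .
\]
Then each $h_{jl}$ is approximately differentiable at $\phi_j(z)$ for almost every $z\in E$.
\end{lemma}

\begin{proof}
Say that $h$ has \emph{order $s$} at $y$ if there is an affine $P$ with the following property: for every $\beta>0$ there is $C$ such that, for all small $r$, $|h-P|\le Cr^s$ outside a fraction $\beta$ of $[y-r,y+r]$. These functions form a vector space. A measurable function is approximately continuous, hence of order $0$, almost everywhere. At a point of approximate continuity, order $3/2$ implies approximate differentiability. It therefore suffices to pass from order $s$ to order $s'$ for $(s,s')=(0,\frac12)$ and $(\frac12,\frac32)$.

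\step{Step 1. One linear combination.}
Let $z_0\in E$ be a density point near which $G$ and the $b_{jl}$ are $C^2$. Assume that each $h_{jl}$ is approximately continuous and of order $s$ at $y_j=\phi_j(z_0)$. Put
\[
u_j=\sum_lb_{jl}(z_0)\big(h_{jl}-h_{jl}(y_j)\big),
\]
and let $F$ be the affine Taylor polynomial of $G-\sum b_{jl}h_{jl}(y_j)$ at $z_0$. Outside any prescribed fraction of the disc $D(z_0,r)$, for small $r$, we have
\[
u_j\circ\phi_j=O(r^s),\qquad\sum_ju_j\circ\phi_j=F+O(r^{s+1}).
\]
Truncate $u_j$ at height $Cr^s$, rescale, and apply Lemma~\ref{lem:local}. For every $\beta$ we obtain polynomials $P_r$ with $|u_j-P_r|\le C_\beta r^{s'}$ outside a fraction $\beta$ of $[y_j-r,y_j+r]$.

Fix one small $\beta$ and write $P_r=\sum_ic_i(r)(y-y_j)^i$. The Remez inequality gives $|c_i(r)-c_i(r')|\le Cr^{s'-i}$ for $r/2\le r'\le r$. Summing over dyadic scales, we find that $c_i(r)$ converges with error $O(r^{s'-i})$ if $i<s'$, and that $c_i(r)=O(r^{s'-i})$ if $i>s'$. Thus $P_r=P+O(r^{s'})$ on the interval, for a fixed affine $P$. By Remez again, the polynomials obtained for smaller $\beta$ differ from $P_r$ by $O(r^{s'})$. Hence $\sum_lb_{jl}(z_0)h_{jl}$ has order $s'$ at $y_j$.

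\step{Step 2. All combinations.}
Independence over the constants of the derivation $X_j$ means that the Wronskian $\det(X_j^{i-1}b_{jl})_{i,l}$ is a nonzero element of $\K$. By Fubini's theorem, for almost every $z\in E$, the level curve of $\phi_j$ through $z$ contains a set of positive length of points $z_0$ as in Step~1 at which this Wronskian is nonzero. The corresponding vectors $(b_{jl}(z_0))_l$ span the whole space. Indeed, a constant combination of the $b_{jl}$ that vanishes on this set vanishes to infinite order, along the curve, at its non-isolated points. So each $h_{jl}$ has order $s'$ at $\phi_j(z)$.
\end{proof}

\begin{proposition}\label{prop:exact}
Assume \eqref{LK}. Let $q$ solve \eqref{eq:adjoint}, and let $g$ be given by \eqref{eq:g} with arbitrary measurable $g_j$. Then $q+g=0$ almost everywhere on $E=\{B^\top(q+g)=0\}$. For $q=0$, the same holds for an analytic system on a disc $\Omega$ as above.
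\end{proposition}

\begin{proof}
Let $V_j$ be the space of measurable functions $h$ on $\R$, modulo those with $h\circ\phi_j=0$ almost everywhere on $E$. It is a vector space over $\K_j$. The functions that are approximately differentiable at $\phi_j(z)$ for almost every $z\in E$ form a subspace $V_j^1$. By the density theorem, the approximate derivative is a well-defined map $V_j^1\to V_j$.

Choose a basis of a complement of $V_j^1$, and declare the derivatives of its elements to be zero. This extends the derivative to an additive map $h\mapsto\dot h$ on $V_j$, with $(ch)^{\cdot}=c'h+c\dot h$ for $c\in\K_j$.

Let $\mathcal W_n$ be the space of functions on $E$, modulo null sets, of the form
\[
w=\sum_{j,l}b_{jl}\,h_{jl}\circ\phi_j+G .
\]
Here the sum is finite, $b_{jl}\in\K$, $h_{jl}\in V_j$, and $G$ is $C^n$ on an open set of full measure. For $\partial\in\{\partial_t,\partial_x\}$ and $n\ge2$, set
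\begin{equation}\label{eq:formal}
\partial w:=\sum_{j,l}\big((\partial b_{jl})\,h_{jl}\circ\phi_j+b_{jl}\,(\partial\phi_j)\,\dot h_{jl}\circ\phi_j\big)+\partial G\in\mathcal W_{n-1}.
\end{equation}
This does not depend on the representation. To see it, suppose that $w=0$ on $E$. The right side is unchanged when a factor in $\K_j$ is moved from $b_{jl}$ to $h_{jl}$. We may therefore assume that the $b_{jl}$ are independent over $\K_j$. Lemma~\ref{lem:apdiff} then gives $h_{jl}\in V_j^1$. So the right side is the approximate derivative of a function vanishing on $E$, and it is zero almost everywhere on $E$.

The operations \eqref{eq:formal} obey the Leibniz rule for multiplication by $\K$, and they commute on $\mathcal W_n$ for $n\geq3$. The components of $g$ lie in every $\mathcal W_n$. By Lemma~\ref{lem:waves}(a), so do those of $q$.

The equations $\cL_0g=0$ and $\cL q=0$ hold for these operations. For $q$, the functions $F_j,\dots,F_j^{(n-1)}$ are absolutely continuous and have their usual derivatives. The formal derivative of $F_j^{(n)}$ is multiplied by $(A^\top-\lambda_j)r_j=0$, and the other terms cancel as in the proof of Lemma~\ref{lem:waves}.

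Consequently, the identity defining $\mathcal M_k$ holds almost everywhere on $E$, with formal derivatives on both sides. Its left side vanishes, because $B^\top(q+g)=0$ in $\mathcal W_n$. Condition \eqref{LK} gives $q+g=0$.
\end{proof}

The next lemma is proved in Appendix~\ref{app:algebra}.

\begin{lemma}\label{lem:algebra}
Statements \textup{(i)} and \textup{(ii)} of Theorem~\ref{thm:main} are equivalent. The same holds for an analytic system on a disc.
\end{lemma}

\section{Compactness across scales}\label{sec:compact}

No analyticity is used in this section. Let $\phi_1,\dots,\phi_p$ be transverse on $\Omega$, with $p\geq2$. Let $a_j:\Omega\to\C^{m\times n_j}$ be continuous and injective at each point. For $f_j:\R\to\C^{n_j}$, write
\[
Sf=\sum_ja_j\,f_j\circ\phi_j,\qquad f[z]=\big(f_1(\phi_1(z)),\dots,f_p(\phi_p(z))\big).
\]
We assume the uniqueness property
\begin{equation}\tag{U}\label{U}
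\text{for all measurable }h,\qquad h[z]=0\ \text{ for almost every $z$ with }Sh(z)=0 .
\end{equation}

\begin{theorem}\label{thm:compact}
Assume \eqref{U}. Let $W\subset\Omega$ be compact and let $G$ be continuous on $\Omega$. Let $f^\nu$ be uniformly bounded measurable tuples, and let $E^\nu\subset W$ be measurable sets with
\[
\inf_\nu|E^\nu|>0,\qquad\sup_{E^\nu}|Sf^\nu-G|\to0 .
\]
Then there is a measurable tuple $h$ such that, for all $z$ in a set of positive measure, $(z,h[z])$ is the limit of a subsequence of points $(z^\nu,f^\nu[z^\nu])$ with $z^\nu\in E^\nu$.
\end{theorem}

Taking $G=0$ and arguing by contradiction gives the following consequence. For every $\eta>0$ there is $\varepsilon>0$ such that
\begin{equation}\label{eq:stab}
\big|\{z\in W:\ |Sf(z)|\le\varepsilon,\ |f[z]|\ge\eta\}\big|\le\eta
\qquad\text{whenever all }|f_j|\le1 .
\end{equation}
We prove the theorem by induction on $p$. Property \eqref{U} passes to subfamilies, and \eqref{eq:stab} is trivial for a single term. \emph{We may therefore use \eqref{eq:stab} for every sum of $p-1$ of the terms.}

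\subsection{Reductions and the defect of a scale}

Fix a free ultrafilter on the indices $\nu$. All limits are taken along it, and statements are required only for a set of indices belonging to it. We usually omit $\nu$. The symbol $o(1)$ denotes a quantity that tends to zero uniformly in the space variables. Bounds on measures are understood in the limit, and a sequence of sets is \emph{negligible} if its measure tends to zero.

We use the following diagonal principle. If a property holds for each fixed value of a parameter $\eta>0$, then it also holds for some $\eta_\nu\to0$. This is a consequence of the closure of the ultrafilter under finite intersections.

Normalize $|f_j|\le1$, and take all sets and functions to be Borel. By a finite covering and a rotation, we may replace $W$ by a small square near which all the maps $(t,\phi_j)$ and $(\phi_i,\phi_j)$, $i\ne j$, are diffeomorphisms. In particular,
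\begin{equation}\label{eq:pair}
|W\cap\phi_i^{-1}(Y)\cap\phi_j^{-1}(Y')|\le C|Y|\,|Y'|\qquad(i\ne j).
\end{equation}
Let $d$ be given by Lemma~\ref{lem:local} for a compact neighborhood of $W$.

\step{Pruning.}
Fix a small $\delta>0$. For each $j$, delete from $E$ the level curves $\{\phi_j=y\}$ on which the density of the image measure $(\phi_j)_*(\one_E\,dz)$ is less than $\delta$. Repeat this countably many times. Each curve is deleted at most once, so the total loss is at most $\delta\sum_j|\phi_j(W)|$. We may thus assume that $\lim|E|>0$ and that there are sets $A_j\subset\phi_j(W)$ with
\begin{equation}\label{eq:core}
\phi_j(E)\subset A_j,\qquad|E\cap\phi_j^{-1}(Y)|\ge\delta|Y|\quad\text{for all measurable }Y\subset A_j .
\end{equation}
From now on, $C$ may depend on $\delta$, $W$, $a_j$ and $\phi_j$. Any other dependence is indicated.

\step{Scales.}
A \emph{scale} is a sequence $\rho=(\rho_\nu)$ of powers of two tending to zero. The ultrafilter orders the scales totally. A $\rho$-interval or $\rho$-square is a dyadic interval or square of side $\rho_\nu$. We write $\Av_\rho$ for averaging over these. A $\rho$-step function is a function constant on each $\rho$-interval.

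A sequence of subsets $E'\subset E$ is \emph{resolved at scale $\rho$} if the following holds for some fixed integer $L$. For every $j$ and every $\rho$-square $Q$, there is a list of $L$ vector polynomials of degree at most $d$ such that, at each $z\in E'\cap Q$, one of them satisfies
\[
f_j(\phi_j(z))=P(\phi_j(z))+o(1).
\]
Define the \emph{defect} and the set of good scales by
\[
\Delta(\rho)=\inf\big\{\lim|E\setminus E'|:\ E'\text{ is resolved at scale }\rho\big\},\qquad
\cS=\{\rho:\Delta(\rho)=0\}.
\]
The function $\Delta$ is nondecreasing, and $\Delta(2\rho)=\Delta(\rho)$ because lists can be merged. The set $\cS$ is nonempty, by the Lebesgue differentiation theorem applied for each $\nu$. We shall prove that it contains every scale.

\step{Selection on intervals.}
Fix $j$, a bound on the degree, a tolerance $\eta_\nu\to0$ and an integer $L$. On each $\rho$-interval $I$, choose polynomials one after another. Continue as long as some polynomial is within $\eta_\nu$ of $f_j$ on a part of $A_j\cap I$ that is not yet covered and has measure at least $|I|/L$.

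At most $L$ polynomials are chosen, and by Remez they are bounded on $I$ by $C(L)$. Let $Y_j\subset A_j$ be the uncovered set. By construction,
\begin{equation}\label{eq:greedy}
\big|\{y\in Y_j\cap I:\ |f_j(y)-P(y)|\le\eta_\nu\}\big|\le|I|/L
\end{equation}
for every polynomial $P$ of the allowed degree.

\subsection{Eliminating one characteristic family}

A \emph{$k$-segment of length $\rho$} is a set $\{\phi_k=y,\ t\in J\}$, where $J$ is a $\rho$-interval. Along it, each $\phi_j$ with $j\ne k$ is an affine function of $t$ up to an error $O(\rho^2)$, with slope bounded above and away from zero. The next lemma is the only place where the induction hypothesis is used.

\begin{lemma}\label{lem:segments}
Perform the selection at a scale $\rho$, with degree $d$, for every $j$. Let
\[
E_k=\{z\in E:\ \phi_j(z)\notin Y_j\text{ for all }j\ne k\}.
\]
Then, outside a negligible subset of $E_k$, the vector $f[z]$ is within $o(1)$ of a function that is constant on each $k$-segment of length $\rho$.
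\end{lemma}

\begin{proof}
Fix $\beta>0$ and a power of two $K$. Call a $k$-segment of length $K\rho$ \emph{rich} if $E_k$ occupies at least a fraction $\beta$ of it. The other segments carry measure at most $C\beta$ of $E_k$.

Only $C(K,L)$ tuples of selected polynomials occur along a segment. On a rich segment in $\{\phi_k=y\}$, one such tuple $(P_j)_{j\ne k}$ therefore approximates $(f_j)_{j\ne k}$ on a fraction at least $\beta/C(K,L)$. The function
\[
\sum_{j\ne k}a_j\,P_j\circ\phi_j+a_kf_k(y)-G
\]
is $o(1)$ on that fraction. On the whole segment it is within $o(1)$ of a polynomial in $t$ of degree at most $d$. By Remez, it is $o(1)$ on the whole segment. Subtracting it from $Sf-G$ removes the $k$-th term:
\begin{equation}\label{eq:fewer}
\sum_{j\ne k}a_j\,(f_j-P_j)\circ\phi_j=o(1)\quad\text{at every point of $E$ on the segment}.
\end{equation}

At such a point $z$, the polynomial $P_j$ is specified by two integers bounded by $C(K,L)$. One is its position in its list. The other is the offset between its interval and the $\rho$-interval containing $\phi_j(z)$. For each fixed value of these integers, $f_j-P_j$ is a uniformly bounded function of one variable, defined independently of the segment.

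Apply \eqref{eq:stab} for $p-1$ terms to each of these finitely many tuples of functions. By \eqref{eq:fewer}, outside a negligible set,
\[
f_j\circ\phi_j=P_j\circ\phi_j+o(1)\qquad(j\ne k)
\]
at the points of $E$ on rich segments.

Discard the rich segments on which this fails for more than half of the points of $E_k$. They carry a negligible part of $E_k$. On each remaining one, $|P_j\circ\phi_j|\le2$ on a fraction $\beta/2$. By Remez, $P_j\circ\phi_j$ varies by at most $C(\beta)/K$ on each subsegment of length $\rho$. Choose $\beta$ small, then $K$ large, and apply the diagonal principle.
\end{proof}

\begin{lemma}\label{lem:gap}
There is $c_0>0$ such that $\Delta(\rho)<c_0$ implies $\rho\in\cS$. Moreover, for every $\rho\in\cS$, every $j$ and every $L$, there are $L$ $\rho$-step functions $c_1,\dots,c_L$ with
\begin{equation}\label{eq:tails}
\min_l|f_j-c_l|=o(1)\quad\text{on $A_j$, outside a set of measure at most }C/L .
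\end{equation}
The constant $C$ does not depend on $\rho$.
\end{lemma}

\begin{proof}
Let $\beta>\Delta(\rho)$. Take a resolved set $E'$ with $|E\setminus E'|\le\beta$ and lists of length $L_0$. Perform the selection with degree $d$, the same tolerance, and a large integer $L_1$. Summing \eqref{eq:greedy} over the squares and their lists gives
\[
|E'\cap\phi_j^{-1}(Y_j)|\le CL_0/L_1\le\beta .
\]
Hence $|Y_j|\le C\beta$ by \eqref{eq:core}. By \eqref{eq:pair},
\begin{equation}\label{eq:second}
|E\setminus E_k|\le C\beta,\qquad\Big|E\setminus\bigcup_kE_k\Big|\le C\beta^2 .
\end{equation}

Fix $j\ne k$. Perform a second selection, with degree $0$, the tolerance provided by Lemma~\ref{lem:segments}, and an integer $L$. Let $Y_j'$ be its uncovered set. Apply \eqref{eq:greedy} on each $k$-segment of length $\rho$ to the constant given by that lemma. This yields
\begin{equation}\label{eq:const}
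|E_k\cap\phi_j^{-1}(Y_j')|\le C/L .
\end{equation}

Thus, outside a subset of $E_k$ of measure $C/L$, each $f_j\circ\phi_j$ with $j\ne k$ is within $o(1)$ of one of $CL$ constants on each $\rho$-square. The equation and the injectivity of $a_k$ give the same conclusion for $f_k\circ\phi_k$, with $(CL)^{p-1}$ constants. So $\bigcup_kE_k$ is resolved up to arbitrarily small measure. By \eqref{eq:second}, $\Delta(\rho)\le C\beta^2$, and hence $\Delta(\rho)\le C\Delta(\rho)^2$. This proves the first claim.

If $\rho\in\cS$, take $\beta=1/L$. Then \eqref{eq:core}, \eqref{eq:second} and \eqref{eq:const} give $|Y_j'|\le C/L$, which is \eqref{eq:tails}.
\end{proof}

\subsection{One partition for all good scales}

On a $\rho$-interval, $f_j$ may still take several values. We now separate them by a partition that does not depend on $\rho$. Let $\mathcal Q_n$ be the grid of dyadic cubes of side $2^{-n}$ in the target space of $f_j$. For a cube $\sigma$, put $A_{j,\sigma}=A_j\cap f_j^{-1}(\sigma)$. Only finitely many cubes of each grid occur.

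\begin{lemma}\label{lem:labels}
For every $\beta>0$ there is $n_0$ with the following property. For every $\rho\in\cS$ there are uniformly bounded $\rho$-step functions $c_{j,\alpha}$, $\alpha\in\mathcal Q_{n_0}$, such that
\[
f_j=c_{j,\alpha}+o(1)\quad\text{on }A_{j,\alpha},
\]
outside exceptional sets of total measure at most $\beta$.
\end{lemma}

\begin{proof}
The quantity
\[
\Phi(\rho,n)=\lim\sum_j\sum_{\sigma\in\mathcal Q_n}\|\Av_\rho\one_{A_{j,\sigma}}\|_{L^2}^2
\]
is nonincreasing in both $\rho$ and $n$. Given $\tau>0$, choose $(\rho_0,n_0)$ at which it is within $\tau$ of its infimum over $\cS\times\mathbb N$. It suffices to treat $\rho\in\cS$ with $\rho\ge\rho_0$. For these scales and all $n>n_0$,
\[
\Phi(\rho,n_0)-\Phi(\rho,n)\le\tau .
\]

Fix $j$ and write $w_\sigma=\Av_\rho\one_{A_{j,\sigma}}$. On each $\rho$-interval and for each $\alpha\in\mathcal Q_{n_0}$, choose a subcube $\sigma(\alpha)\in\mathcal Q_n$ of largest weight. Let $c_{j,\alpha}$ be its center. With sums over the subcubes of $\alpha$,
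\[
w_\alpha^2-\sum_\sigma w_\sigma^2\ \ge\ w_{\sigma(\alpha)}\sum_{\sigma\ne\sigma(\alpha)}w_\sigma\ \ge\ \sum_{\sigma\ne\sigma(\alpha)}w_\sigma^2 .
\]
So the sum of $w_\sigma^2$ over all unchosen cubes has integral at most $\tau$.

By \eqref{eq:tails}, outside measure $C/L$, the values of $f_j$ on $A_j$ lie in at most $CL$ cubes of $\mathcal Q_n$ per interval. By Cauchy--Schwarz, the unchosen cubes therefore carry total measure at most $C/L+C\sqrt{L\tau}$. This is less than $\beta/(2p)$ if $L$ is large and $\tau$ is small, whatever $n$ is. Let $n\to\infty$ by the diagonal principle.
\end{proof}

\subsection{Continuation to every scale}

\begin{lemma}\label{lem:all}
Every scale belongs to $\cS$.
\end{lemma}

\begin{proof}
Suppose that $\rho^\dagger\notin\cS$. Fix a small $\kappa>0$, and then $\beta>0$ much smaller. Take $n_0$ from Lemma~\ref{lem:labels}. For a tuple $\alpha=(\alpha_1,\dots,\alpha_p)$ of cubes of side $2^{-n_0}$, set
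\[
E_\alpha=E\cap\bigcap_j\phi_j^{-1}(A_{j,\alpha_j}).
\]
These sets form a finite partition of $E$.

\step{Step 1. A good and a bad scale with nearly equal energy.}
Let $e^\nu(r)=\sum_\alpha\|\Av_r\one_{E^\nu_\alpha}\|_{L^2}^2$ and $e(\rho)=\lim e^\nu(\rho_\nu)$. The function $e$ is nonincreasing. We claim that
\[
\inf_{\rho\in\cS}e(\rho)=\sup_{\rho\notin\cS}e(\rho).
\]
Otherwise, take $s$ strictly between these numbers. Let $\rho_\nu$ be the largest power of two $r\le\rho^\dagger_\nu$ with $e^\nu(r)\ge s$. It exists because $\cS$ is nonempty, and it is smaller than $\rho_\nu^\dagger$. Then $e(\rho)\ge s$ forces $\rho\in\cS$, while $e(2\rho)\le s$ forces $2\rho\notin\cS$. This contradicts $\Delta(2\rho)=\Delta(\rho)$.

By orthogonality and Cauchy--Schwarz, there are therefore $\rho\in\cS$ and $\rho'\notin\cS$ with
\begin{equation}\label{eq:regular}
\sum_\alpha\|\Av_\rho\one_{E_\alpha}-\Av_{\rho'}\one_{E_\alpha}\|_{L^1}\le\beta .
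\end{equation}
Since $\cS$ is stable under doubling, $\rho/\rho'\to0$.

\step{Step 2. A relation on most of a square.}
Take a power of two $K\ge1/\beta$, and let $c_{j,\alpha_j}$ be the step functions of Lemma~\ref{lem:labels} at the scale $K\rho\in\cS$. Call a $\rho$-square \emph{cut} if some $\phi_j$ takes a value in $K\rho\mathbb Z$ on it. Let $Z\subset E$ consist of the points in cut squares and the points at which the approximation of Lemma~\ref{lem:labels} fails for some $j$. Then $|Z|\le C\beta$.

For a $\rho'$-square $Q$, let $w(Q,\alpha)$ be the density of $E_\alpha$ in $Q$. Let $\vartheta(Q,\alpha)$ be the fraction of its $\rho$-subsquares that miss $E_\alpha\setminus Z$. On such a subsquare, $\Av_\rho\one_{E_\alpha}=\Av_\rho\one_{E_\alpha\cap Z}$. Hence \eqref{eq:regular} gives
\[
\sum_{Q,\alpha}w(Q,\alpha)\,\vartheta(Q,\alpha)\,|Q|\le\beta+|Z|\le C\beta .
\]
Discard the pairs with $\vartheta>\sqrt\beta$. They carry measure at most $C\sqrt\beta$ of $E$.

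Consider a remaining pair, and let $z_Q$ be the center of $Q$. On a subsquare meeting $E_\alpha\setminus Z$, the functions $c_{j,\alpha_j}\circ\phi_j$ are constant, and they approximate $f[z]$ at a point of $E$. Therefore
\begin{equation}\label{eq:filled}
\sum_ja_j(z_Q)\,c_{j,\alpha_j}\circ\phi_j=G(z_Q)+o(1)\quad\text{outside a fraction $\sqrt\beta$ of }Q .
\end{equation}

\step{Step 3. Polynomials at the larger scale.}
Cover all but a fraction $\kappa$ of $Q$ by a fixed finite pattern of disjoint discs. If $\beta$ is small enough in terms of $\kappa$, Lemma~\ref{lem:local} applies on each disc to each component of \eqref{eq:filled}, with exceptional fraction $\kappa$ in its conclusion. Since $a_j(z_Q)$ is injective, we obtain lists of $C(\kappa)$ polynomials that approximate the functions $c_{j,\alpha_j}\circ\phi_j$ within $o(1)$ outside a set $X\subset Q$ with $|X|\le C\kappa|Q|$.

By Remez, these polynomials have derivatives at most $C(\kappa)/\rho'$ on $\phi_j(Q)$. So they vary by $o(1)$ on a $\rho$-square. The approximation thus extends to every uncut subsquare that is not contained in $X$. The subsquares contained in $X$ carry at most
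\[
C\kappa\,w(Q,\alpha)|Q|+\int_Q|\Av_\rho\one_{E_\alpha}-\Av_{\rho'}\one_{E_\alpha}|
\]
of the measure of $E_\alpha$.

Merge the lists over the finitely many $\alpha$, and sum the losses. We get $\Delta(\rho')\le C(\kappa+\sqrt\beta)<c_0$. By Lemma~\ref{lem:gap}, $\rho'\in\cS$, a contradiction.
\end{proof}

\subsection{Passage to the limit}

\begin{proof}[Proof of Theorem~\ref{thm:compact}]
Let $\mu_j=\int\delta_y\otimes\mu_{j,y}\,dy$ be the weak limit of the images of $\one_{A_j}dy$ under $y\mapsto(y,f_j(y))$. We show that $\mu_{j,y}$ is purely atomic for almost every $y$.

Fix $n$. For $\sigma\in\mathcal Q_n$, let $w_\sigma$ be the weak limit of $\one_{A_{j,\sigma}}$. Then $\mu_{j,y}$ is a sum of measures of mass $w_\sigma(y)$ carried by the closed cubes $\bar\sigma$. For each fixed dyadic $r$, we have $\Av_r\one_{A_{j,\sigma}}\to\Av_rw_\sigma$ in $L^1$. By the diagonal principle, there is a scale $\rho$ with $\Av_\rho\one_{A_{j,\sigma}}\to w_\sigma$ in $L^1$ for all $\sigma\in\mathcal Q_n$.

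By Lemma~\ref{lem:all}, estimate \eqref{eq:tails} holds at this scale. Hence the sum of all but the $CL$ largest numbers $w_\sigma(y)$ has integral at most $C/L$. The mass that a nonatomic measure gives to any $CL$ cubes of side $2^{-n}$ tends to zero as $n\to\infty$. By Fatou's lemma, the nonatomic parts of the $\mu_{j,y}$ have total mass at most $C/L$. As $L$ is arbitrary, they vanish. Enumerating the atoms measurably, we see that $\mu_j$ is carried by countably many measurable graphs.

Now let $\mu$ be the weak limit of the images of $\one_E\,dz$ under $z\mapsto(z,f[z])$. It is nonzero, and its first marginal is bounded by Lebesgue measure. Its image under $(z,u)\mapsto(\phi_j(z),u_j)$ is at most $C\mu_j$. So $\mu$ is carried by countably many sets $\{(z,h[z])\}$ with $h$ measurable. One of them meets the support of $\mu$ in positive $\mu$-measure, and the projection of this intersection has positive Lebesgue measure. Every point of the support is a limit of the required form.
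\end{proof}

\section{Recombination and observability estimates}\label{sec:recomb}

\begin{proof}[Proof of Theorem~\ref{thm:main}, \textup{(i)}$\Rightarrow$\textup{(iii)}]
Put $a_j=B^\top r_j$ and $W=[0,T]\times[0,1]$. The matrices $a_j$ are injective. Proposition~\ref{prop:exact} with $q=0$ gives \eqref{U}.

\step{Step 1. An estimate in measure.}
We claim that for every $\eta>0$ there is $\varepsilon>0$ such that
\begin{equation}\label{eq:measure}
\big|\{z\in W:\ |B^\top q|\le\varepsilon,\ |q|\ge\eta\}\big|\le\eta\qquad\text{whenever }\|q_T\|_{L^2}\le1 .
\end{equation}
Otherwise there are solutions $q^\nu$ with $\|q^\nu_T\|_{L^2}\le1$, and sets $E^\nu$ of measure at least $\eta$ on which $|q^\nu|\ge\eta$ and $B^\top q^\nu\to0$ uniformly. Write
\[
q^\nu=\sum_jr_j\,f_j^\nu\circ\phi_j+R^\nu
\]
as in Lemma~\ref{lem:waves}(b). Along a subsequence, the data converge weakly and $R^\nu\to R$ locally uniformly. The limiting solution is $\bar q=\sum_jr_j\bar f_j\circ\phi_j+R$.

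Remove from $E^\nu$ thin neighborhoods of $t=0$ and $t=T$, and the points where some $|f_j^\nu\circ\phi_j|$ exceeds a large constant. By Chebyshev's inequality, measure $\eta/2$ remains. Truncate the $f_j^\nu$ and apply Theorem~\ref{thm:compact} with $G=-B^\top R$. We obtain measurable $h_j$ such that
\[
v:=\sum_jr_j\,h_j\circ\phi_j+R=\bar q+\sum_jr_j\,(h_j-\bar f_j)\circ\phi_j
\]
satisfies $B^\top v=0$ and $|v|\ge\eta$ on a set of positive measure. This contradicts Proposition~\ref{prop:exact}.

\step{Step 2. Exclusion of concentration.}
Let $\|q_T\|_{L^2}\le1$ and $Z=\{z\in W:|q|>\Lambda|B^\top q|\}$. By \eqref{eq:measure} and Chebyshev's inequality, the set $Z'=Z\cap\{|q|\ge\eta\}$ satisfies
\[
|Z'|\le\eta+C(\Lambda\varepsilon)^{-2}\le2\eta
\]
for large $\Lambda$. Since $|B^\top\cP_jq|\ge c|\cP_jq|$, at least two components $\cP_jq$ are comparable to $|q|$ at each point of $Z$. Thus
\[
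|q|^2\le C\sum_{i\ne j}|\cP_iq|\,|\cP_jq|\quad\text{on }Z .
\]
Lemma~\ref{lem:waves}(b) gives $|\cP_jq|\le C(1+|f_j\circ\phi_j|)$ on $W$. By transversality, the products above are bounded in $L^2(W)$. Therefore
\[
\int_Z|q|^2\le T\eta^2+C|Z'|^{1/2}\le C\eta^{1/2}\qquad(\eta\le1).
\]

\step{Step 3. Summation.}
The solution on $W$ depends only on the data in a bounded interval $J$. By homogeneity, for every $E$ and every solution,
\[
\int_{E\cap W}|q|^2\le\Lambda^2\int_{E\cap W}|B^\top q|^2+C\eta^{1/2}\|q_T\|_{L^2(J)}^2 .
\]
By periodicity, the same holds for all integer translates of $W$ and $J$. Summing and taking $\eta$ small gives \eqref{eq:main}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:obs}\textup{(a)--(c)}]
For (a), take $\theta=1/(2C_0)$ in \eqref{eq:main}.

For (b), regard \eqref{eq:adjoint} as an evolution in $x$. It is symmetrizable, with speeds at most $1/\lambda_*$. Put $\tau=(T-\ell/\lambda_*)/2$. The energy estimate on a domain of determinacy gives
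\[
\int_{|t-T/2|<\tau}|q(t,x)|^2\,dt\le C\int_0^T|q(t,x')|^2\,dt\qquad(|x-x'|\le\ell/2).
\]
Average over $x'\in\mathcal O\cap(x-\ell/2,x+\ell/2)$ and integrate in $x$. Since $\|q(t)\|_{L^2}$ is comparable to $\|q_T\|_{L^2}$, the hypothesis of (a) holds with $C_0=C\ell/(\gamma\tau)$.

For (c), let $\tau_j(y)$ be the time spent in $E$ by the characteristic $\{\phi_j=y\}$. In a decoupled system, $|\cP_jq|$ is comparable to its terminal value along this curve. Hence
\[
\int_E|q|^2\asymp\sum_j\int_\R\tau_j(y)\,|(\cP_jq)(T,y)|^2\,dy .
\]
So the hypothesis of (a) is equivalent to the geometric control condition, with $C_0\asymp1/\gamma$. It is also necessary for \eqref{eq:obs}, because $B$ is bounded.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sublevel}]
A large multiple of a nonzero local solution violates (ii). Conversely, assume (i). Then no $a_j$ vanishes identically. The set where some $a_j$ or some $d\phi_i\wedge d\phi_j$ vanishes is therefore closed and null. After discarding a set of arbitrarily small measure and using a finite covering, we may assume that $W$ lies in a small disc avoiding it. After a rotation, this disc is as in Section~\ref{sub:diff}, and \eqref{eq:pair} holds.

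The functions $f_j\circ\phi_j$ solve the diagonal system with speeds $-\partial_t\phi_j/\partial_x\phi_j$, and the sum is its output for $B=(a_j)_j$. Lemma~\ref{lem:algebra} and Proposition~\ref{prop:exact} give \eqref{U}. So \eqref{eq:stab} holds.

Let $Z_l$, $l\geq0$, be the part of the sublevel set where $2^l\le\max_j|f_j\circ\phi_j|<2^{l+1}$. Truncating and rescaling in \eqref{eq:stab} gives $|Z_l|\le\omega(\varepsilon)$, where $\omega(\varepsilon)\to0$ independently of $l$ and $f$. For small $\varepsilon$, two of the numbers $|f_j\circ\phi_j|$ lie in $[c2^l,2^{l+1}]$ at each point of $Z_l$. By \eqref{eq:pair},
\[
\sum_l|Z_l|^{1/2}\le C\sum_{j,l}\big|\{y\in\phi_j(W):\ c2^l\le|f_j(y)|\le2^{l+1}\}\big|\le C .
\]
Hence $\sum_l|Z_l|\le C\omega(\varepsilon)^{1/2}$.
\end{proof}

\section{Sharpness and genericity of the lossless condition}\label{sec:sharp}

Together with Lemma~\ref{lem:algebra}, the next argument completes the proof of Theorem~\ref{thm:main}.

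\begin{proof}[Proof of Theorem~\ref{thm:main}, \textup{(iii)}$\Rightarrow$\textup{(ii)}]
Suppose that $B^\top(q+g)=0$ near $z_0=(t_0,x_0)$ and that $(q+g)(z_0)\ne0$. Cut off the data of $q$ at time $t_0$, and cut off the profiles $g_j$ in \eqref{eq:g}. We obtain global $L^2$ solutions, unchanged on a small disc $D$ around $z_0$ on which $|q+g|\ge c>0$.

Let $\chi$ be bounded, periodic, of mean zero, and equal to $1$ on a fraction $1-1/(2p)$ of each period. Let $\tilde q^\nu$ solve \eqref{eq:adjoint} with the same terminal data as
\[
g^\nu=\sum_j\chi(\nu\phi_j)\,r_j\,g_j\circ\phi_j .
\]
These data are bounded and tend weakly to zero. By Lemma~\ref{lem:waves}(b), $\tilde q^\nu-g^\nu\to0$ uniformly on $D$.

The set $E^\nu\subset D$ where all $\chi(\nu\phi_j)=1$ has measure at least $|D|/3$ for large $\nu$. On it, $q+\tilde q^\nu=q+g+o(1)$. The output on $E^\nu$ thus tends to zero while the state does not. This contradicts \eqref{eq:main} for small $\theta$.
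\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:obs}\textup{(d)}]
By Lemma~\ref{lem:algebra}, there is a solution $g$ of the form \eqref{eq:g} near some $z_0$, with $B^\top g=0$ and $g(z_0)\neq0$. Let $I_j$ be the interval with center $\phi_j(z_0)$ and radius $r|\nabla\phi_j(z_0)|$, for a small $r>0$. Put
\[
q=\sum_jr_j\,(\one_{I_j}g_j)\circ\phi_j .
\]
The output vanishes on the intersection of the strips $\phi_j^{-1}(I_j)$, and outside their union.

After dilation by $1/r$, the strips converge to straight strips tangent to the unit disc, with distinct directions. On any line of the $j$-th closed strip, the point closest to the origin lies inside all the other strips, with a uniform margin. So each characteristic $\{\phi_j=y\}$ with $y\in I_j$ spends time at least $cr$ in the intersection. If $y\notin I_j$, it spends time $T-O(r)$ outside the union.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:generic}]
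Let $k=4N-1$ and fix $z$. The $k$-jets at $z$ of elements of $\mathcal B$ take all values. If the ranks in \eqref{LK} differ at $z$, then some real vector $U\in\ker\mathcal M_k(z)$ has $\mathcal J_kU\ne0$.

The vector $U$ determines the space-time $k$-jet of $v$ at $z$, and $v_i(z)\ne0$ for some $i$. The first component of the equation $B^\top v=0$ then expresses the $k$-jet of $B_{i1}$ as a smooth function of $U$ and of the jets of the other entries. This jet has $(k+1)(k+2)/2$ coordinates, while $U$ has only $2N(k+1)$. The exceptional $B$ therefore form a null set for each $z$. The set of exceptional pairs $(z,B)$ is Borel, so Fubini's theorem gives the claim.
\end{proof}

\section{Conclusion and perspectives}\label{sec:conclusion}

Within the class (H), locally invisible two-scale solutions are the only obstruction to the uniform estimate \eqref{eq:main}. Their absence is a rank condition, and it is generic. When it holds, observing the output on a measurable set is equivalent to observing the whole state there.

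Three questions remain. The first is whether $C_\theta$ grows polynomially in $1/\theta$, and whether Theorem~\ref{thm:sublevel} holds with the power rate sought in \cite{C1}. Our compactness argument does not decide this. The second is to describe the measurable sets from which the full state of a coupled system is observable. The third concerns several space dimensions, where the profiles depend on more than one variable and the finite-dimensional approximation of Lemma~\ref{lem:local} is no longer available.

\appendix

\section{Polynomial approximation on small discs}\label{app:local}

\begin{proof}[Proof of Lemma~\ref{lem:local}]
Rescale $D$ to the unit disc and normalize each $\phi_j$ affinely. Then $\phi_j=\ell_j+O(r)$ in $C^1$, where $\ell_j(z)=\omega_j\cdot z$ and the unit vectors $\omega_j$ are uniformly nonparallel. Let $\|\cdot\|$ be the $L^2$ norm for normalized area on $D$.

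\step{Step 1. Linear phases.}
Let $U_n$ be the Chebyshev polynomials of the second kind. By \cite{LS}, $U_n\circ\ell_j$ is orthogonal on $D$ to all polynomials of lower degree, and
\[
\langle U_n\circ\ell_i,U_n\circ\ell_j\rangle=\frac{U_n(\omega_i\cdot\omega_j)}{n+1}.
\]
Since $|U_n(\cos\alpha)|\le1/|\sin\alpha|$, there is $d\ge1$ such that this Gram matrix is at least $\frac12I$ for all $n>d$. Expand $v_j$ in the $U_n$, and let $\pi_j$ be the part of degree at most $d$. For every polynomial $H$ of degree at most $d$, we get
\begin{equation}\label{eq:ridge}
\sum_j\|(v_j-\pi_j)\circ\ell_j\|^2\le2\Big\|\sum_jv_j\circ\ell_j-H\Big\|^2 .
\end{equation}
If $|v|\le1$, then $\int_{-1}^1|v|^2\le C\|v\circ\ell_j\|^{4/3}$, because $\ell_j$ has density $\frac2\pi\sqrt{1-y^2}$. Hence, for $i\ne j$ and $|v_i|,|v_j|\le1$,
\begin{equation}\label{eq:bilinear}
\|(v_i\circ\ell_i)(v_j\circ\ell_j)\|\le C\|v_i\circ\ell_i\|^{2/3}\|v_j\circ\ell_j\|^{2/3}.
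\end{equation}
For bounded $v_j,\pi_j$ and $H$, replacing the $\ell_j$ by the $\phi_j$ changes the square of each of these norms by $O(r)$. Indeed, each term of the expanded square involves at most two phases. A change of variables that is $O(r)$-close to the identity in $C^1$ straightens both.

\step{Step 2. Choice of the tolerance.}
We may assume that $\beta$ is small. Take $\theta=\beta^4$ and $\eta_0=\beta^{-2}(\varepsilon+r)$. Define
\[
\psi(\eta)=\inf_{\deg P_j\le d}\ \sum_j\big\|\min\big(|u_j-P_j|/\eta,1\big)\circ\phi_j\big\| .
\]
For $\eta\le\eta'$ we have $\psi(\eta')\le\psi(\eta)\le(\eta'/\eta)\psi(\eta')$, so $\psi$ is continuous. Also $\psi(\eta)\le p/\eta$. If $\psi(\eta_0)<\beta$, the lemma follows from Chebyshev's inequality.

Otherwise, $\psi(\eta)=\beta$ for some $\eta\ge\eta_0$. Choose $P_j$ for which the sum is at most $2\beta$, and put
\[
w_j=\frac{u_j-P_j}{\eta},\qquad v_j=\frac{w_j}{\max(1,|w_j|)},\qquad H=\frac1\eta\Big(F-\sum_jP_j\circ\ell_j\Big).
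\]
By Remez, $P_j$ and $P_j'$ are $O(1+\eta)$ on $[-2,2]$. Therefore
\begin{equation}\label{eq:w}
\Big|\sum_jw_j\circ\phi_j-H\Big|\le C\beta^2\quad\text{outside a fraction $\theta$ of }D .
\end{equation}
Since $\|v_j\circ\phi_j\|\le2\beta$, all the $w_j\circ\phi_j$ are $O(\beta)$ on three quarters of $D$. So $|H|\le C\beta$ on half of $D$, and hence on all of $D$.

\step{Step 3. Improvement.}
Consider a point where \eqref{eq:w} holds. If all $|w_j|\le1$ there, then $v_j=w_j$. If $|w_i|>1$ for some $i$, then \eqref{eq:w} forces $\sum_{j\ne i}|v_j|\ge\frac12$. In both cases,
\[
\Big|\sum_jv_j\circ\phi_j-H\Big|\le C\beta^2+C\sum_{i\ne j}|v_i\circ\phi_i|\,|v_j\circ\phi_j| .
\]
On the exceptional set the left side is bounded. Using \eqref{eq:bilinear} and $r\le\theta=\beta^4$, we obtain $\|\sum_jv_j\circ\ell_j-H\|\le C\beta^{4/3}$.

The projections $\pi_j$ are $O(\beta)$ on $[-2,2]$. By \eqref{eq:ridge}, $\|(v_j-\pi_j)\circ\phi_j\|\le C\beta^{4/3}$. Since $|\pi_j|\le\frac12$,
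\[
\min(|w_j-\pi_j|,1)\le2|v_j-\pi_j| .
\]
Testing with the polynomials $P_j+\eta\pi_j$ gives $\psi(\eta)\le C\beta^{4/3}<\beta$, a contradiction.
\end{proof}

\section{The rank condition and analytic invisible solutions}\label{app:algebra}

\begin{proof}[Proof of Lemma~\ref{lem:algebra}]
The definition of $\mathcal M_k$ shows that (i) implies (ii).

For the converse, let $\mathcal D=\K[\partial_x]$. Rows in $\mathcal D^{2N}$ act on $U=(q,g)$, and the equations define their time derivatives. Let $\mathcal N\subset\mathcal D^{2N}$ be the $\K$-span of the rows of all the $\mathcal M_k$. It is a left $\mathcal D$-submodule, stable under time differentiation. The rank of an analytic matrix equals its rank over $\K$ almost everywhere. So if \eqref{LK} fails, some component $v_l$ of $q+g$ does not belong to $\mathcal N$.

The ring $\mathcal D$ is left and right Euclidean. By the diagonal normal form over such a ring \cite[Chapter~3]{Jac}, there are a basis $e_1,\dots,e_{2N}$ of $\mathcal D^{2N}$ and nonzero $D_1,\dots,D_s\in\mathcal D$ such that the rows $D_ie_i$ generate $\mathcal N$. By division,
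\[
v_l\equiv\sum_iR_ie_i\pmod{\mathcal N},\qquad\operatorname{ord}R_i<\operatorname{ord}D_i\quad(i\le s),
\]
and some $R_{i_0}$ is nonzero.

The matrix $(e_i)$, its inverse, and the relations expressing $v_l$, $B^\top v$ and $\partial_t(D_ie_i)$ involve finitely many coefficients. Choose $z_0=(t_0,x_0)$ near which these are all analytic, and at which the leading coefficients of $R_{i_0}$ and the $D_i$ do not vanish.

On the line $t=t_0$, choose an analytic germ $\psi$ with $R_{i_0}\psi(x_0)\ne0$, and with $D_{i_0}\psi=0$ if $i_0\le s$. The inequality between the orders makes this possible. Define $U(t_0,\cdot)$ by $e_{i_0}U=\psi$ and $e_iU=0$ for $i\ne i_0$. Solve $\cL q=\cL_0g=0$ near $z_0$ by the Cauchy--Kovalevskaya theorem.

The vector $w=(D_ie_iU)_{i\le s}$ vanishes at $t=t_0$. It satisfies an equation $\partial_tw=Q(z,\partial_x)w$ with analytic coefficients. All its derivatives therefore vanish at $t=t_0$, so $w=0$. Hence $B^\top(q+g)=0$ near $z_0$, while $v_l(z_0)\ne0$. This contradicts (ii).
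\end{proof}

\end{document}
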